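# The Relaxation Time of Metropolis Chains on Cayley Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stop a random walk on a finite Cayley graph at a geometric time of parameter $p$, and run the Metropolis chain whose target is the resulting law. Aldous asked whether its relaxation time $\tau(p)$ decreases in $p$, whether it is at most a universal multiple of the relaxation time $\tau(0)$ of the walk, and which decreasing bound it obeys. We answer the three questions by identifying the Metropolis chain with the cyclic part of a generative flow. Monotonicity fails on every finite Cayley graph. In bounded degree, the largest possible order of $\tau(p)/\tau(0)$ on $n$ vertices is $\log^2 n$, and every expander family attains it. We prove a decreasing bound which is optimal on expanders. On infinite groups, the entropy of the walk determines the upper growth exponent of $\tau(p)$.

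## 1 Introduction

Aldous (2009) proposed a test case for the general theory of the Metropolis algorithm. Let $\mu_p$ be the law of a random walk on a finite Cayley graph, started at the identity and stopped with probability $p$ before each step. These laws interpolate between the uniform distribution ($p=0$) and a point mass. Let $\tau(p)$ be the relaxation time of the Metropolis chain with target $\mu_p$ and random walk proposals. His questions are the following.

1. Is $\tau(p)$ decreasing in $p$?
2. Is $\tau(p)\le C\tau(0)$ for a universal constant $C$?
3. Is there a decreasing bound on $\tau(p)$ in terms of $p$, $\tau(0)$, the number of states and familiar parameters of the graph?

(The problem page writes $\tau(\infty)$ for the reference value. We read this as the uniform case. The answer to Question 2 is the same if it is read as the limit $p\to1$.)

The difficulty is that $\mu_p$ is neither explicit nor close to uniform. The standard perturbation bound $\tau(p)\le\tau(0)\max\mu_p/\min\mu_p$ contains a factor of at least $np$.

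Our starting point is the theory of non-acyclic generative flows of Brunswic et al. (2023). They split a flow into a *0-flow*, which circulates without affecting the sample, and an acyclic remainder. For them the 0-flow is a defect to be removed in training. For the flow of the stopped walk, the 0-flow turns out to be the Metropolis chain itself. We use the acyclic remainder to prove a Poincaré inequality for it.

**Contributions & Outline.** 1) Section 3 sets up this decomposition and bounds $\tau(p)$ by a mean Green distance divided by $p$. 2) Section 4 answers Questions 3 and 1, and compares $\tau(p)$ with the entropy of the walk. 3) Section 5 determines $\tau(p)$ up to constants on all bounded-degree Cayley expanders and for all $p$, which settles Question 2. 4) The same section characterizes the Liouville property of infinite groups through $\tau(p)$. Appendix A contains two general lower bounds, and Appendix B contains the remaining proofs.

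## 2 Background: Metropolis Chains and Generative Flows

Let $G$ be a nontrivial group with identity $o$. Let $\nu$ be a symmetric probability measure whose support is finite and generates $G$. The walk $(X_k)$ starts at $o$ and has kernel $P(x,y)=\nu(x^{-1}y)$. Put
$$d=1/\min\{\nu(\sigma):\nu(\sigma)>0\},$$
which is the degree in the case of simple random walk.

Fix $p\in(0,1)$ and write $q=1-p$ and $\lambda=p/q$. Let $T$ be independent of the walk, with $\mathbb P(T=k)=pq^k$ for $k\ge0$. Let $\mu=\mu_p$ be the law of $X_T$. Define
$$A=(1+\lambda)\mathrm{Id}-P,\qquad R=\lambda A^{-1}=p\sum_{k\ge0}q^kP^k .$$
The kernel $R$ is symmetric and $R(x,y)=\mu(x^{-1}y)$. Moreover,
$$A\mu=\lambda\delta_o,\qquad\text{and}\qquad \mu(y)\ge \frac qd\,\mu(x)\ \text{ if }P(x,y)>0. \tag{1}$$

The Metropolis chain moves from $x$ to $y\ne x$ with probability $P(x,y)\min\{1,\mu(y)/\mu(x)\}$. Its Dirichlet form is
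$$\mathcal E(f)=\frac12\sum_{x,y}P(x,y)\min\{\mu(x),\mu(y)\}\,(f(y)-f(x))^2 .$$

**Definition 1.** The *relaxation time* and the *rooted relaxation time* are
$$\tau(p)=\sup_f\frac{\operatorname{Var}_\mu(f)}{\mathcal E(f)},\qquad \tau_o(p)=\sup_{f(o)=0}\frac{\mu(f^2)}{\mathcal E(f)},$$
where $f$ ranges over bounded nonconstant functions.

Thus $\tau(p)$ is the inverse spectral gap, and $1/2\le\tau(p)\le\tau_o(p)$. When $G$ is finite, we write $n=|G|$. We then let $\tau(0)\ge1/2$ be the inverse spectral gap of $P$, and $t_{\rm mix}\ge1$ the total variation $1/4$-mixing time of $(\mathrm{Id}+P)/2$.

**Definition 2** (Bengio et al. 2021; Brunswic et al. 2023). Adjoin a source $s_0$ and a sink $s_f$ to $G$. A *generative flow* is a summable nonnegative function on directed edges whose inflow equals its outflow at each vertex of $G$. It is a *0-flow* if it sends nothing to the sink.

## 3 From Flows to Poincaré Inequalities

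### 3.1 The Metropolis Chain as a 0-Flow

**Decomposition.** The equation $A\mu=\lambda\delta_o$ says that
$$F(s_0\to o)=\lambda,\qquad F(x\to y)=\mu(x)P(x,y),\qquad F(x\to s_f)=\lambda\mu(x)$$
is a generative flow. It contains the 0-flow
$$F_0(x\to y)=\min\{F(x\to y),F(y\to x)\},$$
whose values are exactly the Metropolis conductances. The remainder $F-F_0$ is acyclic, because $\mu$ strictly decreases along it.

Orient each non-loop edge of the Cayley graph as $e=(x\to y)$ with $\mu(x)\ge\mu(y)$, breaking ties arbitrarily. In every sum over $e$, the letters $x$ and $y$ denote its tail and head, and $\nabla f=f(y)-f(x)$. The values of $F$, $F_0$ and $F-F_0$ on $e$ are
$$a_e=P(x,y)\mu(x),\qquad c_e=P(x,y)\mu(y),\qquad j_e=a_e-c_e .$$
Thus $\mathcal E(f)=\sum_ec_e(\nabla f)^2$. Since $\sum_e a_e\le1$, the edge sums below converge absolutely for bounded functions.

**Conservation.** Removing a 0-flow preserves the balance at each vertex. For bounded $g$, this balance reads
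$$\sum_e j_e\nabla g=\sum_z g(z)\,(P\mu-\mu)(z)=\lambda\big(\mu(g)-g(o)\big). \tag{2}$$

**Three energies.** For bounded $f$, define
$$N=\mu(f^2),\qquad D=\sum_ea_e(\nabla f)^2,\qquad J=\sum_e\frac{j_e^2}{a_e}f(x)^2 .$$
From (1) and $j_e\le a_e$ we get
$$D\le\frac dq\,\mathcal E(f),\qquad J\le N. \tag{3}$$
Apply (2) to $f^2$. The bound $|\nabla(f^2)|\le2|f(x)||\nabla f|+(\nabla f)^2$ and the Cauchy–Schwarz inequality give
$$\lambda\,|N-f(o)^2|\le\sum_ej_e|\nabla(f^2)|\le D+2\sqrt{JD}. \tag{4}$$

### 3.2 Potentials and the Green Distance

By (4), the task is to control $J$, the energy of the acyclic part. Set
$$Q=2\lambda N+13D+6\sqrt{JD}.$$
Our main tool turns a bounded potential for the walk into an inequality with weight $\mu$.

**Lemma 1.** *Let $f$ be bounded and let $0\le w\le M$. If $Aw\ge0$ wherever $f\ne0$, then*
$$\mu(f^2Aw)\le MQ .$$

The *Green distance* from $o$ to $x$ is $U(x)=\log(\mu(o)/\mu(x))$. Put
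$$H=\mu(U)=\operatorname{Ent}(\mu)+\log\mu(o),\qquad K=1+H,$$
where $\operatorname{Ent}$ is Shannon entropy. The triangle inequality for $U$ supplies a potential that is bounded by $K$ and controls the acyclic flow.

**Lemma 2.** *We have $U\ge0$ and $H<\infty$. Every bounded $f$ satisfies $J\le2KQ$.*

**Theorem 1.** *For every $G$, $\nu$ and $p$,*
$$\frac{qH}{p}\ \le\ \tau_o(p)\ \le\ \min\left\{\frac{45\,d\,(1+H)}{p},\ \frac{4d}{p^2}\right\}.$$

For bounded $d$, the rooted relaxation time is therefore of exact order $H/p$ whenever $p\le1/2$ and $H\ge1$.

## 4 Bounds on the Relaxation Time

### 4.1 A Decreasing Bound

On a finite group, a second use of Lemma 1 replaces $1/p$ by a quantity that stays bounded as $p\to0$. This answers Question 3.

**Theorem 2.** *If $G$ is finite, then*
$$\tau(p)\le425\,d\,K\min\{4t_{\rm mix},\,9K\tau(0)\},\qquad H\le\log\min\{n,\ 1+n\lambda\tau(0)\}.$$
*Consequently there is a universal constant $C$ such that*
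$$\tau(p)\le C\,d\,\min\left\{\frac1{p^2},\ \frac{\log n}{p},\ t_{\rm mix}\log n,\ \tau(0)\log^2n\right\}. \tag{5}$$

### 4.2 Failure of Monotonicity

Question 1 has a negative answer on every finite Cayley graph.

**Theorem 3.** *If $G$ is finite and $0<p\le1/(1+2\tau(0)^2)$, then $\tau(p)>\tau(0)$.*

Since $\tau(p)\to\tau(0)$ as $p\to0$, monotonicity also fails within the open interval $(0,1)$.

### 4.3 Comparison with Entropy

Let $S(t)$ be the Shannon entropy of $X_t$. This sequence is nondecreasing and concave (Kaimanovich and Vershik 1983).

**Theorem 4.** *Let $G$ be finite or infinite, let $p\le1/2$ and put $m=\lfloor1/p\rfloor$. For every integer $1\le t\le m$,*
$$\frac t{16}\left(\frac{S(m)}4-2S(t)-\log\frac4p\right)\ \le\ \tau(p)\ \le\ \frac{45d}{p}\left(S(m)+2+\log\frac1p\right).$$

## 5 Sharpness Results

### 5.1 Results on Expanders

**Theorem 5.** *Suppose that $G$ is finite, $d\le d_*$ and $\tau(0)\le\tau_*$. Then, for all $p\in(0,1)$,*
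$$\tau(p)\asymp\min\left\{\frac1p,\ \log(2+np)\right\}^2,$$
*with constants depending only on $d_*$ and $\tau_*$.*

So $\tau(p)$ is bounded for $p\le1/n$, has order $\log^2n$ for $n^{-1/2}\le p\le1/\log n$, and then decays as $p^{-2}$.

Bounded-degree Cayley expanders exist (Lubotzky, Phillips and Sarnak 1988). Question 2 therefore has a negative answer even if $C$ may depend on the degree. By (5), the ratio $\log^2 n$ is the largest possible in bounded degree. Theorem 5 also shows that, on expanders, (5) is the least nonincreasing majorant of $\tau$ up to constants.

### 5.2 Results on Other Finite Groups

**Example 1 (The degree).** Consider simple random walk without loops and take $f=\mathbf 1_{\{o\}}$. Then $\operatorname{Var}_\mu(f)=\mu(o)(1-\mu(o))$ and $\mathcal E(f)\le(1-\mu(o))/d$. Hence $\tau(p)\ge d\mu(o)\ge dp$. With Theorem 1, this gives $d/2\le\tau(1/2)\le16d$ on every Cayley graph. The linear factor $d$ in (5) is thus necessary.

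**Example 2 (Lamplighters).** Take $G=\mathbb Z_2\wr\mathbb Z_L$ with $L\ge3$. In one step the walker randomizes the current lamp, moves by $\pm1$, and randomizes the new lamp. Here $d=8$.

Given the walker's path up to time $t\ge1$, the visited lamps are independent and uniform. The visited arc and the final position have entropy $O(\log(t+1))$. For $t\le L^2$ the arc has expected length of order $\sqrt t$, so $S(t)\asymp\sqrt t$ in this range.

Theorem 4 with $t=\lfloor\varepsilon m\rfloor$ and a small fixed $\varepsilon$, together with $\tau(p)\geq 1/2$, gives
$$\tau(p)\asymp p^{-3/2}\qquad(L^{-2}\le p\le1/2).$$
Here $t_{\rm mix}\asymp\tau(0)\asymp L^2$ (see Häggström and Jonasson 1997). At $p=L^{-2}$, the two middle terms of (5) have the correct order $L^3$, while the outer terms have order $L^4$.

### 5.3 Results on Infinite Groups

The walk is *Liouville* if all bounded harmonic functions are constant. The limit of $S(t)/t$ exists, and it vanishes exactly in this case (Kaimanovich and Vershik 1983).

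**Corollary 1.** *Let $G$ be infinite and let $p\to0$.*

*(a) If $S(t)\asymp t^\beta$ with $\beta>0$, then $\tau(p)\asymp p^{-1-\beta}$.*

*(b) If the walk is Liouville, then $\tau(p)=o(p^{-2})$. Otherwise $\tau(p)\asymp p^{-2}$.*

*(c) In all cases,*
$$\limsup_{p\to0}\frac{\log\tau(p)}{\log(1/p)}=1+\limsup_{t\to\infty}\frac{\log S(t)}{\log t}.$$

For each $\beta\in[1/2,1]$, Brieussel and Zheng (2021, Theorem 1.1) construct a finitely supported symmetric walk with $S(t)\asymp t^\beta$. Every exponent in $[3/2,2]$ therefore occurs for $\tau$.

## 6 Conclusion and Discussion

The Metropolis chain in Aldous's problem is the 0-flow of the stopped walk. Its relaxation time can be estimated through the acyclic part of the same flow, whose energy is controlled by entropy. This gives negative answers to the first two questions and the bound (5) for the third.

### Related Works

We know of no earlier solution to Aldous's questions. Diaconis and Saloff-Coste (1998) survey rigorous results on the Metropolis algorithm.

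The decomposition into a 0-flow and an acyclic flow is taken from Brunswic et al. (2023), who also compare generative flows with Metropolis–Hastings experimentally on Cayley graphs. Conservation laws such as (2) appear earlier in the theory of stopping rules (Lovász and Winkler 1995). Bounding spectral gaps by flows is classical (Sinclair 1992).

The bound $4d/p^2$ is a Hardy inequality of a familiar kind, akin to the supersolution construction (Devyver, Fraas and Pinchover 2014; Keller, Pinchover and Pogorzelski 2018). Lemma 1 is a weighted relative of the principle that bounded potentials give form bounds (Aizenman and Simon 1982). The new feature is that the potential belongs to the walk, while the form belongs to the Metropolis chain.

The Green distance was introduced by Blachère and Brofferio (2007). Its connection with entropy is due to Benjamini and Peres (1994) and Blachère, Haïssinsky and Mathieu (2008). The averaging over translates in Lemma 4 is a standard device, used for instance by Lee and Peres (2013).

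### Limitations

First, the general two-sided formula of Theorem 1 concerns $\tau_o$. For $\tau$ itself, our bounds match in the cases of Section 5 but not for every group. On infinite groups of polynomial growth they leave a factor $\log(1/p)$.

Second, the dependence of (5) on $d$ and on $n$ is sharp separately. We do not claim that it is sharp jointly.

Finally, we treat symmetric walks only, and we do not determine the total variation mixing time of the Metropolis chain.

## A Extra Theoretical Results

### A.1 Test Functions from the Green Distance

By the strong Markov property and the memorylessness of $T$,
$$e^{-U(x)}=\frac{\mu(x)}{\mu(o)}=\mathbb P(X_k=x\text{ for some }k\le T).$$
Hence $U\ge0$. One way to visit $xy$ is to visit $x$ first. This observation, the symmetry of $R$, and (1) give respectively
$$U(xy)\le U(x)+U(y),\qquad U(x^{-1})=U(x),\qquad U(X_k)\le k\log(d/q). \tag{6}$$
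The last inequality shows that $H<\infty$.

**Lemma 3.** *We have $\tau_o(p)\ge H/\lambda$. For every $s\ge0$,*
$$\tau(p)\ge\frac1\lambda\ \mu\{U\le s\}\ \mu\big((U-s)_+\big).$$

*Proof.* Let $f=\min\{(U-s)_+,r\}$ with $r>0$. We may assume that $f$ is not identically zero, since otherwise the claimed bound is trivial. We have $f(o)=0$ and $0\le\nabla f\le\nabla U=\log(a_e/c_e)$. Since $c_e\log(a_e/c_e)\le j_e$, identity (2) gives
$$\mathcal E(f)\le\sum_ej_e\nabla f=\lambda\mu(f).$$
As $f$ vanishes on $\{U\le s\}$, we have $\operatorname{Var}_\mu(f)\ge\mu\{U\le s\}\,\mu(f)^2$. Divide and let $r\to\infty$ to obtain the second claim. For the first, take $s=0$ and use $\mu(f^2)\ge\mu(f)^2$. ∎

### A.2 Test Functions from the Spectrum

**Lemma 4.** *For every $g\in\ell^2(G)$, with counting measure,*
$$\|g\|^2-\|Rg\|^2\le\frac{\tau(p)}{1+\lambda/2}\,\langle g,(\mathrm{Id}-P)g\rangle .$$

*Proof.* For $z\in G$ put $f_z(x)=g(zx)$. Then $\mu(f_z)=Rg(z)$, so
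$$\sum_z\operatorname{Var}_\mu(f_z)=\|g\|^2-\|Rg\|^2.$$
Let $b(\sigma)=\sum_z(g(z\sigma)-g(z))^2$ and $\kappa(\sigma)=\sum_x\min\{\mu(x),\mu(x\sigma)\}$. Then
$$\sum_z\mathcal E(f_z)=\frac12\sum_\sigma\nu(\sigma)b(\sigma)\kappa(\sigma),\qquad \langle g,(\mathrm{Id}-P)g\rangle=\frac12\sum_\sigma\nu(\sigma)b(\sigma).$$
It remains to show that $\kappa(\sigma)\le1/(1+\lambda/2)$ for $\sigma\ne o$.

Put $h=R(o,\cdot)-R(\sigma,\cdot)$. Since $\mu(x)=R(o,x^{-1})$ and $\mu(x\sigma)=R(\sigma,x^{-1})$, we have $\kappa(\sigma)=1-\|h\|_1/2$. Also $Ah=\lambda(\delta_o-\delta_\sigma)$, so $2\lambda\le(2+\lambda)\|h\|_1$. Therefore $\kappa(\sigma)\le2/(2+\lambda)$. ∎

## B Proofs

### B.1 Proof of Lemma 1

By scaling, assume $M=1$. Let $\varphi(t)=2t-t^2/2$ and $v=\varphi(w)$. On $[0,1]$ we have
$$0\le\varphi\le\tfrac32,\qquad1\le\varphi'\le2,\qquad\varphi(t)\ge t\varphi'(t).$$
The exact Taylor expansion of $\varphi$ gives
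$$Av(x)\ge\varphi'(w(x))\,Aw(x)+\frac12\sum_yP(x,y)(w(y)-w(x))^2 .$$
Put $Z=\sum_ea_ef(x)^2(\nabla w)^2$. Multiply by $\mu(x)f(x)^2$, sum over $x$, and use $f^2Aw\ge0$:
$$\mu(f^2Av)\ge\mu(f^2Aw)+Z/2. \tag{7}$$

On the other hand, $A\mu=\lambda\delta_o$ yields
$$\begin{aligned}
\mu(f^2Av)-\lambda v(o)f(o)^2
&=\sum_xf(x)^2\big(\mu(x)Av(x)-v(x)A\mu(x)\big)\\
&=\sum_{x,y}f(x)^2P(x,y)\big(v(x)\mu(y)-\mu(x)v(y)\big)\\
&=\sum_e\big(a_ev(y)-c_ev(x)\big)\nabla(f^2)\\
&=\sum_e\big(a_e\nabla v+j_ev(x)\big)\nabla(f^2).
\end{aligned}$$
Since $|\nabla v|\le\min\{2|\nabla w|,3/2\}$,
$$\sum_ea_e|\nabla v||\nabla(f^2)|\le4\sqrt{ZD}+\tfrac32D\le\tfrac12Z+\tfrac{19}2D.$$
By (4),
$$\sum_ej_ev(x)|\nabla(f^2)|\le\tfrac32\big(D+2\sqrt{JD}\big),\qquad
\lambda v(o)f(o)^2\le\tfrac32\big(\lambda N+D+2\sqrt{JD}\big).$$
Add these three bounds and compare with (7). The terms $Z/2$ cancel, leaving
$$\mu(f^2Aw)\le\tfrac32\lambda N+\tfrac{25}2D+6\sqrt{JD}\le Q.\qquad∎$$

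### B.2 Proof of Lemma 2

The first two claims were proved in Section A.1. Since $RU(x)=\sum_y\mu(y)U(xy)$, (6) gives $|RU-U|\le H$. Hence
$$w=1-\frac{\mu}{\mu(o)}+RU-U$$
is bounded, and $w\le K$.

The series for $R$ gives $ARU=\lambda U$, and (1) gives $P\mu/\mu-1=\lambda-\lambda\delta_o/\mu(o)$. Therefore
$$Aw(x)=\lambda-\frac{\lambda\delta_o(x)}{\mu(o)}+PU(x)-U(x)=\sum_yP(x,y)\,\psi\!\left(\frac{\mu(y)}{\mu(x)}\right),$$
where $\psi(r)=r-1-\log r\ge0$. As $w$ is bounded, it follows that $w=\lambda^{-1}RAw\ge0$.

For $r\le1$ we have $\psi(r)\ge(1-r)^2/2$. Keeping only the edges with tail $x$, we obtain
$$\mu(x)Aw(x)\ge\frac12\sum_{e\text{ with tail }x}\frac{j_e^2}{a_e}.$$
Lemma 1 now gives $J\le2\mu(f^2Aw)\le2KQ$. ∎

### B.3 Proof of Theorem 1

The lower bound is in Lemma 3. For the upper bounds, let $f$ be bounded and nonconstant with $f(o)=0$. Then (4) becomes
$$\lambda N\le D+2\sqrt{JD}. \tag{8}$$
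Thus $Q\le15D+10\sqrt{JD}$, and Lemma 2 gives
$$J\le30KD+20K\sqrt{JD}.$$
Since $K\ge1$, solving this quadratic inequality gives $\sqrt J\le22K\sqrt D$. By (8), $\lambda N\le45KD$. By (3), $N\le(45dK/p)\,\mathcal E(f)$.

Alternatively, insert $J\le N$ in (8). This gives $\sqrt{N/D}\le(1+\sqrt{1+\lambda})/\lambda$, so
$$N\le\frac{4(1+\lambda)}{\lambda^2}D=\frac{4q}{p^2}D\le\frac{4d}{p^2}\,\mathcal E(f).\qquad∎$$

### B.4 Proof of Theorem 2

Put $\Theta=\min\{4t_{\rm mix},9K\tau(0)\}\ge1$. If $\lambda\Theta>1/4$, then $1/p=1+1/\lambda\le5\Theta$, and Theorem 1 gives $\tau(p)\le225dK\Theta$. Assume from now on that $\lambda\Theta\le1/4$.

*Step 1: if $f$ vanishes on at least half of $G$, then $N\le\Theta Q$.*

Let $w(x)$ be the expected time for the walk from $x$ to hit $\{f=0\}$. From any start, the lazy walk lies in this set at time $t_{\rm mix}$ with probability at least $1/4$. Laziness only delays hitting, so $w\le4t_{\rm mix}$. Where $f\ne0$ we have $Aw=1+\lambda w\ge1$. Lemma 1 gives $N\le4t_{\rm mix}Q$.

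Next, $g=f\sqrt\mu$ also vanishes on half of $G$. Its variance under the uniform law is therefore at least half its second moment. The Poincaré inequality for $P$ gives
$$N=\sum_zg(z)^2\le2\tau(0)\sum_eP(x,y)(\nabla g)^2 .$$
On each edge,
$$\sqrt{P(x,y)}\,\nabla g=\sqrt{c_e}\,\nabla f-(\sqrt{a_e}-\sqrt{c_e})f(x),\qquad(\sqrt{a_e}-\sqrt{c_e})^2\le j_e^2/a_e .$$
Using Lemma 2,
$$N\le4\tau(0)(D+J)\le4\tau(0)\left(\tfrac1{13}+2K\right)Q\le9K\tau(0)Q .$$

*Step 2: absorption.* For such $f$ we have $2\lambda N\le Q/2$. The definition of $Q$ and Lemma 2 give
$$Q\le26D+12\sqrt{2KQD}\le26D+Q/2+144KD .$$
Hence $Q\le340KD$. Since $1/q=1+\lambda\le5/4$, Step 1 and (3) give $N\le425dK\Theta\,\mathcal E(f)$.

*Step 3: general $f$.* Subtract from $f$ a median for the uniform law. The positive and negative parts $f_\pm$ then each vanish on at least half of $G$. We have
$$\operatorname{Var}_\mu(f)\le\mu(f_+^2)+\mu(f_-^2),\qquad\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f).$$
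Thus $\tau(p)\le425dK\Theta$.

*The bound on $H$.* For every $p$, the inequality $\operatorname{Ent}(\mu)\le\log n$ gives $H\le\log(n\mu(o))\le\log n$. If $\gamma_i$ are the eigenvalues of $\mathrm{Id}-P$, then
$$n\mu(o)=\operatorname{tr}R=\sum_i\frac\lambda{\lambda+\gamma_i}\le1+n\lambda\tau(0).$$
Finally, (5) follows from these bounds, Theorem 1 and $K\le3\log n$. ∎

### B.5 Proof of Theorem 3

Apply Lemma 4 to an eigenfunction of $\mathrm{Id}-P$ with eigenvalue $1/\tau(0)$. With $z=\lambda\tau(0)$, its eigenvalue for $R$ is $z/(1+z)$. Therefore
$$\frac{\tau(p)}{\tau(0)}\ge\frac{(1+\lambda/2)(1+2z)}{(1+z)^2}.$$
The hypothesis on $p$ is equivalent to $z^2\le\lambda/2$. The numerator then strictly exceeds $1+2z+z^2$. ∎

### B.6 Proof of Theorem 4

Conditioning on $T$ gives
$$\mathbb E\,S(T)\le\operatorname{Ent}(\mu)\le\mathbb E\,S(T)+\operatorname{Ent}(T).$$
We have $\operatorname{Ent}(T)\le1+\log(1/p)$ and $\mathbb ET=1/p-1\le m$. By concavity and monotonicity, $\mathbb E\,S(T)\le S(m)$. Since $H\le\operatorname{Ent}(\mu)$, Theorem 1 gives the upper bound.

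For the lower bound, $p\le1/2$ implies
$$\lambda\le2p,\qquad q^k\ge1/4\quad\text{for }0\le k\le1/p. \tag{9}$$
In particular, $\operatorname{Ent}(\mu)\ge\mathbb P(T\ge m)S(m)\ge S(m)/4$. Put
$$s=\log\mu(o)+2S(t)+\log(4/p),$$
which is nonnegative because $\mu(o)\ge p$.

Let $0\le k<t$. By (9), $\mu\ge(p/4)P^k(o,\cdot)$. The nonnegative variable $-\log P^k(o,X_k)$ has mean $S(k)\le S(t)$. By Markov's inequality, $U(X_k)\le s$ with probability at least $1/2$. Summing over the events $T=k$ gives $\mu\{U\le s\}\ge tp/8$. Also
$$\mu((U-s)_+)\ge H-s\ge S(m)/4-2S(t)-\log(4/p).$$
Lemma 3 and $\lambda\le2p$ complete the proof. ∎

### B.7 Proof of Theorem 5

Let $\ell=\min\{1/p,\log(2+np)\}\ge\log2$.

*Upper bound.* Theorem 1 gives $\tau(p)\le4d_*/p^2$, which settles the case $p>1/2$. For $p\le1/2$, Theorem 2 gives $K\le1+\log(1+2np\tau_*)$, and hence also $\tau(p)=O(\log^2(2+np))$.

*Lower bound.* Since $\tau(p)\ge1/2$, we may assume that $\ell$ exceeds a large constant depending on $\tau_*$. Then $p$ is small and $np$ is large.

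Put $\varepsilon=1/(16\tau_*)\le1/8$ and $B=\{U\le\varepsilon\ell\}$. On $B$ we have $\mu\ge pe^{-\varepsilon\ell}$, so $|B|\le e^{\varepsilon\ell}/p$. The spectral theorem gives
$$\mu(B)=\int_0^\infty\lambda e^{-\lambda t}\big(e^{-t(\mathrm{Id}-P)}\mathbf 1_B\big)(o)\,dt,\qquad
\big(e^{-t(\mathrm{Id}-P)}\mathbf 1_B\big)(o)\le\frac{|B|}n+\sqrt{|B|}\,e^{-t/\tau_*}.$$
The times $t\le1/(8p)$ contribute at most $\lambda/(8p)\le1/4$. Using the displayed bound for the remaining times,
$$\mu(B)\le\frac14+\frac{(2+np)^{1/8}}{np}+p^{-1/2}e^{-\varepsilon/p}\le\frac12$$
once $\ell$ is large enough.

Take $s=\varepsilon\ell/2$. Then $\mu((U-s)_+)\ge s/2$. Let $r=s/\log(2d)$, which is at most $1/p$. By (6) and (9),
$$\mu\{U\le s\}\ge\mathbb P(T\le r)\ge pr/4 .$$
Lemma 3 gives
$$\tau(p)\ge\frac1{2p}\cdot\frac{pr}4\cdot\frac s2=\frac{\varepsilon^2\ell^2}{64\log(2d)}.\qquad∎$$

### B.8 Proof of Corollary 1

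(a) Apply Theorem 4 with $t=\lfloor\varepsilon m\rfloor$. Choose $\varepsilon$ small enough that $S(t)\le S(m)/16$ for all large $m$. The logarithmic terms are negligible.

(b) If $S(t)=o(t)$, use the upper bound of Theorem 4. Otherwise $S(t)\asymp t$, and (a) applies.

(c) Let $\bar\beta=\limsup\log S(t)/\log t$. It is nonnegative, since $S(1)>0$ on an infinite group. Theorem 4 gives the inequality "$\le$".

Suppose that $\bar\beta>0$, and let $0<\beta<\bar\beta$. The sequence $S(t)/t^\beta$ is unbounded. So there are infinitely many $m$ with
$$S(t)\le(t/m)^\beta S(m)\qquad\text{for all }1\le t\le m.$$
For these $m$ we have $S(m)\ge S(1)m^\beta$. Theorem 4 with $p=1/m$ and $t=\lfloor16^{-1/\beta}m\rfloor$ gives $\tau(1/m)\ge c\,m^{1+\beta}$ for all large such $m$, with $c>0$ independent of $m$. Let $\beta\uparrow\bar\beta$.

Suppose finally that $\bar\beta=0$. Jensen's inequality gives
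$$S(t)\ge-\log\|P^t\delta_o\|^2\ge-2t\log\|P\|,$$
so $\|P\|=1$ on $\ell^2(G)$. Since $P$ has nonnegative entries, $0$ lies in the spectrum of $\mathrm{Id}-P$. It is not an eigenvalue, because $G$ is infinite.

Apply Lemma 4 to a nonzero $g$ in the spectral subspace of $[0,\eta]$ for $\mathrm{Id}-P$. This gives
$$\tau(p)\ge\left(1+\frac\lambda2\right)\inf_{0<\gamma\le\eta}\frac{1-\lambda^2/(\lambda+\gamma)^2}{\gamma}.$$
As $\eta\to0$, the infimum tends to $2/\lambda$. Hence $\tau(p)\ge(2+\lambda)/\lambda\ge1/p$, which proves "$\ge$" in this case. ∎
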